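# Unsupervised classification of quantum data with a small quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much quantum memory is needed to cluster a stream of $N$ qudits, each prepared in one of two unknown pure states. The optimal measurement on the whole data set is known to succeed with probability of order $N^{-2}$ in every dimension $d$. We show that a device that labels each system on arrival, and keeps only a $K$-level quantum system between arrivals, attains this order if and only if $K\ge d-1$. With fewer levels our protocol succeeds with probability of order $N^{-(d+1-K)}$, so each level gains a factor $N$. We prove that this is optimal for $K=1$ and $K=2$. For comparison, we show that no separable measurement exceeds order $N^{-d+1/2}$, even if all labels are chosen at the end.

## I. Introduction

A node of a quantum network receives its data one system at a time and can store few of them. Optimal learning protocols for quantum data, in contrast, usually assume that the whole data set can be measured jointly. Whether their advantage survives in a small device depends on the task. For the supervised classification of a qubit, no quantum memory is needed [1], whereas other learning problems become exponentially harder without it [2].

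Sentís, Monràs, Muñoz-Tapia, Calsamiglia and Bagan [3] introduced the unsupervised problem. A source prepares $N$ systems, each in one of two unknown pure states of dimension $d$, and one must tell which systems share a state. They found the optimal measurement, whose success probability behaves as $8(d-1)/N^2$. They compared it with measuring every system in a fixed basis, which gives order $N^{-d}$. They also proposed using the device to sort the data flowing through a network. Their measurement, however, acts on all $N$ systems and produces no label before the last one has arrived.

In this paper we ask what a sorter that cannot hold on to its data must remember. *What is the smallest quantum memory that preserves the $N^{-2}$ scaling, if each system has to be labeled on arrival?* One might expect it to grow with $N$, since the device must learn ever more about the two states without corrupting a single label. We find that $d-1$ levels suffice, which is less than one data system, and that $d-2$ levels do not.

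To our knowledge this question has not been considered. The closest work is by Spencer-Wood, Croke and Jeffers [4], who computed how clustering two qubits affects the later clustering of three. The review [5] mentions local and sequential strategies in general terms. Memory dimension has also been studied as a resource for the online classification of classical sequences [6]. Our protocol uses two existing ideas. Its elementary step is the sequential compression of identical copies into the symmetric subspace [7], truncated here to one excitation. Its estimates are refined in stages, in the tangent space of the current guess, as in the low-disturbance tomography of Lumbreras, Terekhov and Tomamichel [8,9].

Section II defines the devices, states the results and outlines their derivation. Section III treats measurements that use no quantum memory. Section IV contains the proofs, with two auxiliary inequalities deferred to the appendices. Section V discusses the results and what remains open.

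## II. Clustering with a bounded memory

The source emits systems in the states $\phi_{x_1},\dots,\phi_{x_N}$. As in Ref. [3], the bits $x_t$ are independent and uniform, and $\phi_0,\phi_1\in\mathbb C^d$ are independent Haar-random unit vectors, with $d\ge2$.

An *online device with $K$ levels* has a quantum memory $\mathbb C^K$ and an unlimited classical memory. When system $t$ arrives, the device applies an arbitrary instrument to that system and the memory, and announces a label $\hat x_t$. It keeps no quantum system other than the memory. The instrument may depend on $N$ and on all earlier outcomes, which we call the *record*. The device succeeds if $\hat{\mathbf x}$ equals $\mathbf x$ or its complement.

Let $P_K(N)$ be the supremum of the average success probability over these devices. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $K$ and may change from line to line. We prove the following three bounds for all $d\ge2$, $K\ge1$ and $N\ge2$:

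$$P_K(N)\ \ge\ c\,N^{-\max\{2,\;d+1-K\}}, \tag{1}$$

$$P_K(N)\ \le\ C\,N^{-2-\gamma^2},\qquad \gamma=\frac{\max\{0,\;d-1-K\}}{3d}, \tag{2}$$

$$P_K(N)\ \le\ C\,N^{-(d-\kappa_K)},\qquad \kappa_1=0,\quad\kappa_2=1,\quad\kappa_K=K(K-1)\ \text{ for } K\ge3. \tag{3}$$

The first two give our main result,

$$\boxed{\;P_K(N)=\Theta(N^{-2})\quad\Longleftrightarrow\quad K\ge d-1.\;} \tag{4}$$

Below the threshold, a power of $N$ is lost. Equations (1) and (3) fix that power for the two smallest memories:

$$P_1(N)=\Theta(N^{-d}),\qquad P_2(N)=\Theta(N^{-(d-1)})\quad(d\ge3). \tag{5}$$

The exponent is thus known for every $K$ when $d\le4$.

Let us outline where these exponents come from. To label $N$ systems correctly, a device needs an orthonormal pair $a_0,a_1$ that matches $\phi_0,\phi_1$ to accuracy $N^{-1/2}$. Within the plane spanned by the two states this is left to luck. Two complex parameters must be small, and each costs a factor $1/N$.

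The plane itself can be learned, from the systems that are found along one of the $d-2$ directions orthogonal to $a_0$ and $a_1$. For a device without memory, these are the very systems whose label is lost, and each direction costs a further factor $1/N$. Our device assigns one memory level to each direction. It absorbs the transverse amplitude of one cluster coherently, spread over many systems, and attributes whatever it fails to absorb to the other cluster. Only afterwards does it read the memory. Together with an empty level, this takes $d-1$ levels.

For the converse, we regard the state of the memory as a holomorphic function of the unknown states. A ray in $\mathbb C^K$ has $K-1$ complex coordinates, so it can respond to at most $K-1$ directions. If $K\le d-2$, some transverse direction is left unprotected.

## III. Clustering without a quantum memory

Equation (5) shows that an online device with $K=1$ gains at most a constant factor over the fixed basis of Ref. [3], however it adapts. Could classical communication or postponed decisions take the place of the memory? To settle this, we allow any measurement whose elements $E_{\mathbf x}$, one for each clustering, are sums of product operators on the $N$ systems. This class includes all protocols based on local operations and classical communication.

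Write $(d)_n=d(d+1)\cdots(d+n-1)$, and let $\rho_{\mathbf x}$ be the input state averaged over $\phi_0$ and $\phi_1$. Take a product vector $v=v_1\otimes\cdots\otimes v_N$ with Gram matrix $G$. Let $G_0$ and $G_1$ be the principal submatrices on the two clusters of $\mathbf x$, of sizes $n$ and $N-n$. Averaging identical copies gives the normalized symmetric projector, so

$$\langle v|\rho_{\mathbf x}|v\rangle=\frac{\operatorname{per}G_0\,\operatorname{per}G_1}{(d)_n(d)_{N-n}},\qquad \langle v|\rho_{\mathbf 0}|v\rangle=\frac{\operatorname{per}G}{(d)_N},$$

where $\rho_{\mathbf 0}$ describes a single cluster.

Lieb [10] proved that $\operatorname{per}G\ge\operatorname{per}G_0\operatorname{per}G_1$ for every positive semidefinite $G$ with complementary principal submatrices $G_0,G_1$. Hence

$$\operatorname{tr}E_{\mathbf x}\rho_{\mathbf x}\le\frac{(d)_N}{(d)_n(d)_{N-n}}\operatorname{tr}E_{\mathbf x}\rho_{\mathbf 0}.$$

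The prefactor is largest at $n=\lfloor N/2\rfloor$, and the traces on the right add up to one. Each clustering has prior $2^{1-N}$, so

$$P_{\rm sep}(N)\le\frac{2^{1-N}(d)_N}{(d)_{\lfloor N/2\rfloor}(d)_{\lceil N/2\rceil}}\sim\sqrt{\frac8\pi}\;\frac{4^{d-1}(d-1)!}{N^{\,d-1/2}}. \tag{6}$$

For $d\ge3$, an online device with one qubit of memory therefore outperforms every separable measurement by a factor of order at least $\sqrt N$.

## IV. Methods

### A. The protocol

We first take $K=d-1$. For later use we allow a biased source, with $\Pr(x_t=0)=q\in[1/3,2/3]$. We construct a single device, independent of $q$ and $N$, for which

$$\Pr(\hat x_t=x_t\text{ for all }t\le N)\ge cN^{-2}. \tag{7}$$

All estimates below are uniform in $q$.

#### 1. One block

A *frame* is an orthonormal pair $F=(a_0,a_1)$, and $F^\perp\subset\mathbb C^d$ is its orthogonal complement. We say that $F$ is *$\delta$-close* to a plane $V$ if $V$ is spanned by vectors

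$$\psi_b=a_b+\xi_b,\qquad \xi_b\in F^\perp,\quad\|\xi_b\|\le\delta,\quad b=0,1.$$

These vectors are determined by $F$ and $V$. We call their normalized versions the *matched pair*. For now, suppose that the source emits the matched pair and that $\delta$ is small, with $\ell=1/\delta$ an integer.

A *block* tracks one cluster $b$ during $\ell$ consecutive systems. Put $\bar b=1-b$ and identify the memory with $\mathbb C|\varnothing\rangle\oplus F^\perp$. The block starts with the memory in $|\varnothing\rangle$ and a classical counter at $m=0$. Define isometries from the memory to the memory and the incoming system by

$$S_m|\varnothing\rangle=|\varnothing\rangle|a_b\rangle,\qquad S_m|\tau\rangle=\frac{\sqrt m\,|\tau\rangle|a_b\rangle+|\varnothing\rangle|\tau\rangle}{\sqrt{m+1}}\quad(\tau\in F^\perp).$$

The range of $S_m$ is orthogonal to all vectors with the system in $a_{\bar b}$. The following three outcomes thus form an instrument.

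1. Apply the Kraus operator $S_m^\dagger$, announce $b$, and increase $m$ by one.
2. Apply the Kraus operator $\mathbb 1\otimes\langle a_{\bar b}|$ and announce $\bar b$.
3. On the remaining subspace, announce $\bar b$, and reset the memory to $|\varnothing\rangle$ and the counter to $0$.

Let $\chi_m=|\varnothing\rangle+\sqrt m\,|\xi_b\rangle$. Direct substitution gives

$$S_m^\dagger(\chi_m\otimes\psi_b)=\chi_{m+1},\qquad S_m^\dagger(\chi_m\otimes\psi_{\bar b})=\frac{\xi_{\bar b}}{\sqrt{m+1}}.$$

As long as all labels are right, the memory is therefore exactly proportional to $\chi_m$. With $s=\|\xi_b\|^2$, a system of type $b$ is mislabeled with probability

$$1-\frac{1+(m+1)s}{(1+ms)(1+s)}\le ms^2\le\delta^3.$$

A system of type $\bar b$ is mislabeled with probability at most $\delta^2/(m+1)$, and it causes a reset with probability at most $\delta^2$.

We bound the probability of an error in the block by splitting according to the first wrong label.

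- It falls on a system of type $b$ with probability at most $\ell\delta^3=\delta^2$.
- It falls on a system of type $\bar b$, after a reset, with probability at most $(\ell\delta^2)^2=\delta^2$.
- It falls on a system of type $\bar b$ at position $i$, with no earlier reset, with probability at most $\delta^2\,\mathbb E(1+B_{i-1})^{-1}\le3\delta^2/i$. Here $B_{i-1}$ is the binomial number of earlier systems of type $b$, which equals the counter.

The block thus contains an error with probability $O(\delta^2\ln\ell)$.

At the end of the block the device produces an estimate $X$ of $\xi_b$. It sets $X=0$ if $m<\ell/8$ or $d=2$. Otherwise it picks uniformly an element $e$ of a fixed orthonormal basis of $F^\perp$ and a phase $\sigma\in\{1,i\}$. It measures $\sigma|e\rangle\langle\varnothing|+\bar\sigma|\varnothing\rangle\langle e|$ on the memory, obtains $o\in\{0,\pm1\}$, and sets $X=(d-2)\,o\,\sigma e/\sqrt m$. In the normalized state $\chi_m$ this has mean $\xi_b/(1+ms)$, and $ms\le\delta$.

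Condition on there being no error in the block. The event $m<\ell/8$ then requires a reset or $B_\ell<\ell/8$, so it has probability $O(\delta)$. Hence

$$\|\mathbb EX-\xi_b\|=O(\delta^2),\qquad\mathbb E\|X\|^2=O(\delta). \tag{8}$$

#### 2. One stage

Stage $j$ uses a fixed frame $F_j$ and the parameter $\delta=\delta_j=4^{-j}$. It runs $\delta^{-3/2}$ blocks for each cluster, which takes $N_j=2\delta^{-5/2}=2\cdot32^j$ systems. Let $\hat\xi_b$ be the average of the estimates for cluster $b$. The next frame $F_{j+1}$ is obtained from $a_0+\hat\xi_0$ and $a_1+\hat\xi_1$ by Gram–Schmidt orthonormalization. The device starts from a fixed frame at a stage $j_0$ chosen below.

Suppose that $F_j$ is $\delta$-close to $V$. Call the record of the stage *good* if $\|\hat\xi_b-\xi_b\|\le\delta/8$ for both $b$. For a source emitting the matched pair, the blocks are independent, and remain so when we condition on no errors. By Eq. (8), $\hat\xi_b$ then has mean square error $O(\delta^{5/2})$. Markov's inequality and a union bound over the blocks give

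$$\Pr(\text{all labels right and record good})\ge1-C\delta^{1/2}\ln(1/\delta). \tag{9}$$

After a good record, the new frame vectors are $a_b'=a_b+\hat\xi_b+O(\delta^2)$. The matrix of overlaps $\langle a'_{b'}|\psi_b\rangle$ is then the identity up to $O(\delta^2)$. The vectors associated with $F_{j+1}$ and $V$ therefore satisfy

$$\psi_b'=\psi_b+O(\delta^2),\qquad\xi_b'=\xi_b-\hat\xi_b+O(\delta^2). \tag{10}$$

For large $j_0$ it follows that $F_{j+1}$ is $\delta_{j+1}$-close to $V$. Note that the frame moves by up to order $\delta$, whereas the matched pair moves only by $O(\delta^2)$.

#### 3. Success probability

We now return to the true source. For a procedure acting on $n$ systems, let $L(\omega|\phi)$ be the probability that the record is $\omega$ and all labels are right, when the states are $\phi=(\phi_0,\phi_1)$. Appendix A shows that, for any set $\mathcal G$ of records and any pair $\phi^*$ of unit vectors,

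$$\sum_{\omega\in\mathcal G}\ \inf_{\phi:\ \|\phi_b-\phi_b^*\|\le r}L(\omega|\phi)\ \ge\ \sum_{\omega\in\mathcal G}L(\omega|\phi^*)-Cr\sqrt n. \tag{11}$$

Let $J\ge j_0$ be the first index with $N_J\ge N$. It suffices to label correctly all systems up to the end of stage $J$. Put $\varrho=\epsilon N_J^{-1/2}$, with $\epsilon\le1/8$ to be chosen. We condition on $V=\operatorname{span}(\phi_0,\phi_1)$ and keep only the planes to which $F_{j_0}$ is $\delta_{j_0}$-close. These have a positive probability that does not depend on $N$.

Fix such a plane and a sequence of good records. Let $\mathcal A$ be the set of pairs of states in $V$ that, for some choice of phases, lie within $\varrho$ of the matched pair of $F_J$. Given $V$, the pair $\phi$ has density

$$(d-1)\big(1-|\langle\phi_0|\phi_1\rangle|^2\big)^{d-2}$$

with respect to two independent uniform states in $V$. This follows from unitary invariance and the distribution of the overlap [3, Appendix E]. The overlap is at most $1/2$ on $\mathcal A$, and each of the two balls has measure at least $\varrho^2/2$. So $\mathcal A$ has conditional probability at least $c\varrho^4$.

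By Eq. (10), every pair in $\mathcal A$ lies within $r_j=\varrho+C\delta_j^2$ of the matched pair of $F_j$, for every $j\le J$. The memory is reset between stages, so the probability of the records and correct labels is a product over stages. On $\mathcal A$, factor $j$ is at least the infimum in Eq. (11), taken with radius $r_j$ around the matched pair of $F_j$. This infimum does not depend on the later records.

We can therefore sum over good records one stage at a time, starting from the last. Equations (9) and (11) give a conditional success probability of at least

$$c\varrho^4\prod_{j=j_0}^J(1-\eta_j),\qquad \eta_j=C\left[\delta_j^{1/2}\ln(1/\delta_j)+\delta_j^{3/4}+\epsilon\,32^{(j-J)/2}\right].$$

Here $C$ does not depend on $j_0$ or $\epsilon$. Choose $j_0$ large and $\epsilon$ small, so that $\sum_j\eta_j\le1/2$ for every $J$. Since $N_J\le CN$, Eq. (7) follows. This proves Eq. (1) for $K\ge d-1$.

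#### 4. Fewer levels

For $K<d-1$, fix a subspace $W\subset\mathbb C^d$ of dimension $K+1$. The device first measures whether each system lies in $W$. If it does not, the device announces $0$. If it does, the system is passed to the previous protocol, run in $W$.

Let $p_b$ be the squared norm of the projection of $\phi_b$ on $W$. The normalized projections are Haar-random in $W$ and independent of $p_0,p_1$. The variable $1-p_1$ has density proportional to $u^{d-K-2}(1-u)^K$. So the event $p_0\ge1/2$, $p_1\ge1-1/N$ has probability at least $cN^{-(d-1-K)}$.

On this event, no system of type $1$ is found outside $W$ with probability at least $(1-1/2N)^N\ge1/2$. Conditioned on this and on which systems are passed, the inner protocol sees at most $N$ systems from a source with $q=p_0/(p_0+p_1)\in[1/3,2/3]$. Equation (7) completes the proof of Eq. (1).

### B. Limits on all online devices

#### 1. Reduction to one step

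By refining the record, we may assume that the initial memory is pure and that each outcome has one Kraus operator. Continuous outcomes only turn sums into integrals. Let $p_t$ be the probability that the first $t$ labels are all right. It suffices to bound $p_N$ for every device, since producing the complement of $\mathbf x$ is the same event for the device with exchanged announcements.

Fix a record of length $t$ with $n_b$ labels equal to $b$, and put $\Delta=n_0-n_1$. When these labels are right, the unnormalized memory vector is $f(\phi_0,\phi_1)$, where

$$f:\mathbb C^d\oplus\mathbb C^d\to\mathbb C^K$$

is a polynomial in $z=(z_0,z_1)$, homogeneous of degree $n_b$ in $z_b$.

We use the Bargmann norm $\|f\|^2=\int|f|^2d\mu$, where $d\mu\propto e^{-|z|^2}dz$ is a probability measure and $|\cdot|$ is the pointwise Euclidean norm. Multiplication by a coordinate is then adjoint to the corresponding derivative [11]. The Haar average of $|f|^2$ equals $\|f\|^2/[(d)_{n_0}(d)_{n_1}]$. Discard records with $f=0$, and normalize $\|f\|=1$.

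The next label is the outcome of a measurement $\{E_0,E_1\}$ on $\mathbb C^K\otimes\mathbb C^d$. Put $g_b=f\otimes z_b$. Given the record and no earlier error, this label is wrong with probability

$$\frac{\langle g_0,E_1g_0\rangle}{2(n_0+d)}+\frac{\langle g_1,E_0g_1\rangle}{2(n_1+d)}\ \ge\ \frac{\mathcal E}{t+|\Delta|+2d},\qquad \mathcal E=\langle g_0,E_1g_0\rangle+\langle g_1,E_0g_1\rangle.$$

Suppose we know, for some $\alpha>0$, that

$$\mathcal E\ge\alpha-Ct^{-1/2}\quad\text{whenever }|\Delta|\le t^{2/3}. \tag{12}$$

The true labels violate $|\Delta|\le t^{2/3}$ with probability at most $2e^{-t^{1/3}/2}$, by Hoeffding's inequality. For $t$ larger than a constant we obtain

$$p_{t+1}\le\left(1-\frac\alpha t+Ct^{-4/3}\right)p_t+2e^{-t^{1/3}/2}.$$

Multiplying by $(t+1)^\alpha$ and iterating shows that $t^\alpha p_t$ is bounded, uniformly over devices. Thus Eq. (12) implies $P_K(N)\le CN^{-\alpha}$.

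#### 2. The threshold

We prove Eq. (12) with $\alpha=2+\gamma^2$. We may assume $\mathcal E\le3$. The first step is an identity that separates off the contribution $2$.

Let $J_+=z_0\cdot\partial_{z_1}$, with adjoint $J_-=z_1\cdot\partial_{z_0}$, and let $w=\|J_+f\|^2$. The commutator of $J_+$ and $J_-$ gives $\|J_-f\|^2=w+\Delta$. Define $Y=(E_1g_0,\,E_0g_1)$ and $h=(h_0,h_1)$, where

$$h_0=J_+g_1=f\otimes z_0+(J_+f)\otimes z_1,\qquad h_1=J_-g_0=f\otimes z_1+(J_-f)\otimes z_0.$$

Since $E_b^2\le E_b$, we have $\mathcal E\ge\|Y\|^2$. The operators $J_\pm$ commute with $E_0$, so $\operatorname{Re}\langle h_1,E_0g_1\rangle=\operatorname{Re}\langle h_0,E_0g_0\rangle$. Using $E_0+E_1=\mathbb 1$, the measurement drops out of

$$\Gamma:=\operatorname{Re}\langle h,Y\rangle=\operatorname{Re}\langle h_0,g_0\rangle=n_0+d+w.$$

The norms are

$$\|h_0\|^2=n_0+d+(n_1+d+1)w,\qquad \|h_1\|^2=n_1+d+(n_0+d+1)(w+\Delta).$$

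With $\nu=t/2+d+1$, these formulas give

$$2\nu\Gamma-\|h\|^2=2(n_0+d)(n_1+d).$$

Setting $Z=Y-h/\nu$, we arrive at

$$\mathcal E\ \ge\ \|Y\|^2=\frac{2(n_0+d)(n_1+d)}{\nu^2}+\|Z\|^2. \tag{13}$$

The first term is $2-O(t^{-2/3})$ when $|\Delta|\le t^{2/3}$. We also have $\Gamma^2\le\|h\|^2\|Y\|^2\le2\nu\Gamma\mathcal E$, so

$$\|J_\pm f\|^2\le\Gamma\le6\nu. \tag{14}$$

It remains to show that $Z$ cannot be small when $K\le d-2$. For almost every $z$, we have $f(z)\ne0$ and $z_0,z_1$ are linearly independent. At such a point, let $Q\subset\mathbb C^d$ be the orthogonal complement of $z_0,z_1$, which has dimension $d-2$. Consider the directions along which the memory ray is stationary,

$$\mathcal T=\{v=(v_0,v_1)\in Q\oplus Q:\ \partial_vf(z)=\zeta(v)f(z)\text{ for some }\zeta(v)\in\mathbb C\}.$$

This subspace has codimension at most $K-1$ in $Q\oplus Q$.

For $v\in\mathcal T$, put $G_v=(f\otimes v_0,\,f\otimes v_1)$. In the next three displays, inner products are taken at the point $z$. By the product rule,

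$$\big\langle G_v,(\partial_v-\zeta(v))Y\big\rangle=\langle f\otimes v_0|E_1|f\otimes v_0\rangle+\langle f\otimes v_1|E_0|f\otimes v_1\rangle.$$

The right side defines a quadratic form on all of $Q\oplus Q$. It lies between $0$ and $|f|^2|v|^2$, and its trace is $(d-2)|f|^2$ because $E_0+E_1=\mathbb 1$. Its trace on $\mathcal T$ is therefore at least $(d-1-K)|f|^2$.

Since $v_0$ and $v_1$ are orthogonal to $z_0$ and $z_1$, we also have

$$\big\langle G_v,(\partial_v-\zeta(v))h\big\rangle=|f|^2|v|^2+\langle f,J_+f\rangle\langle v_0,v_1\rangle+\langle f,J_-f\rangle\langle v_1,v_0\rangle.$$

Write $Y=Z+h/\nu$ and sum over an orthonormal basis of $\mathcal T$, which has fewer than $2d$ elements. Let $\nabla=\partial-\bar z$, with $2d$ components. Because $v\perp z$, the derivative $\partial_v$ agrees with $v\cdot\nabla$ at this point. Hence $\sum_v|\partial_vZ|^2\le|\nabla Z|^2$ and $\sum_v|\zeta(v)|^2|f|^2\le|\nabla f|^2$. The vectors $G_v/|f|$ are orthonormal, so the Cauchy–Schwarz inequality gives

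$$(d-1-K)|f|^2\le\sqrt{2d}\,|f|\,|\nabla Z|+|\nabla f|\,|Z|+\frac{2d}{\nu}|f|\big(|f|+|J_+f|+|J_-f|\big). \tag{15}$$

For any vector-valued holomorphic polynomial $u$ and any coordinate $y$,

$$\|(\partial_y-\bar y)u\|^2=\|yu\|^2-\|\partial_yu\|^2=\|u\|^2.$$

Thus $\|\nabla u\|^2=2d\|u\|^2$. Integrating Eq. (15) and using Eq. (14), we find

$$d-1-K\le\big(2d+\sqrt{2d}\big)\|Z\|+O(t^{-1/2})\le3d\,\|Z\|+O(t^{-1/2}).$$

Together with Eq. (13), this proves Eq. (12) for $\alpha=2+\gamma^2$, and hence Eq. (2).

#### 3. Small memories

Let $E=E_1\oplus E_0$, acting on $\mathbb C^K\otimes\mathbb C^{2d}$, and let $y_1,\dots,y_{2d}$ be the coordinates of $z$. Then

$$\mathcal E=\sum_{k,l,i,j}E_{ki,lj}\langle y_if_k,y_jf_l\rangle=d+\sum_{k,l,i,j}E_{ki,lj}\langle f_k,y_j\partial_if_l\rangle.$$

Here we used $\partial_iy_j=\delta_{ij}+y_j\partial_i$, and that the partial trace of $E$ over $\mathbb C^{2d}$ is $d\,\mathbb 1$.

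Homogeneous polynomials of degree $t$ form the symmetric subspace of $t$ copies $B_1,\dots,B_t$ of $\mathbb C^{2d}$. On it, $y_j\partial_i$ acts as $\sum_s|j\rangle\langle i|_{B_s}$. The last sum is therefore the expectation of $\sum_sA_s^{\mathsf T_M}$. Here $M$ is the memory, $\mathsf T_M$ is the partial transpose on it, and $A_s$ is the full transpose of $E$, acting on $MB_s$.

Appendix B shows that, for any number of systems $B_s$ and any operators $0\le A_s\le\mathbb 1$ on $MB_s$,

$$\sum_sA_s^{\mathsf T_M}\ge-\kappa_K\mathbb 1. \tag{16}$$

Hence $\mathcal E\ge d-\kappa_K$. This proves Eq. (3), which is trivial when $d\le\kappa_K$.

## V. Discussion

The polynomial advantage found in Ref. [3] does not require storing the data. Three features of the online protocol deserve comment.

*Its memory is smaller than one data system.* For qutrit data, a single qubit turns $N^{-3}$ into the optimal $N^{-2}$. The device need not know $N$, and it attains this scaling on every initial segment of the stream. We have not tried to optimize the prefactor, and we do not claim the value $8(d-1)$ of the collective measurement.

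*Its memory cannot be replaced by classical resources.* By Eq. (6), adaptivity, two-way communication and delayed labels together gain at most a factor of order $\sqrt N$ over a fixed basis. Each of the $d-2$ extra levels of our device gains a factor $N$.

*Its limits are tied to the monogamy of entanglement.* Choosing $A_s$ in Eq. (16) to be the projector on the negative eigenspace of $\rho_{MB_s}^{\mathsf T_M}$ gives

$$\sum_s\mathcal N(\rho_{MB_s})\le\kappa_K,\qquad \mathcal N(\rho)=\frac{\|\rho^{\mathsf T_M}\|_1-1}{2},$$

for any number of parties of any dimensions. This differs from the three-party relation for squared negativities conjectured by He and Vidal [12] and proved by Lyu [13], and our proof does not use it. Equation (1) shows that no constant below $K-1$ is possible in Eq. (16), so our bound for a qubit is sharp.

Two questions remain. For $3\le K\le d-2$ we have shown that the $N^{-2}$ scaling is lost, but we have not determined the exact exponent. We conjecture that Eq. (16) holds with $\kappa_K=K-1$, which would make Eq. (1) tight for all $K$. We also do not know whether a device with $2\le K\le d-2$ levels could recover the optimal scaling by postponing its labels.

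## Appendix A: Stability of the record

We prove Eq. (11). Taking $C\ge2$, we may assume $r\sqrt n\le1/2$. Put

$$\Psi=\sqrt q\,|0\rangle\phi_0+\sqrt{1-q}\,|1\rangle\phi_1\in\mathbb C^{2d},$$

and define $\Psi_*$ from $\phi^*$ in the same way. Let $M_\omega$ be the measurement element of the record $\omega$, and $\hat{\mathbf x}(\omega)$ its labels. With $O_\omega=\langle\hat{\mathbf x}(\omega)|\otimes M_\omega^{1/2}$,

$$L(\omega|\phi)=\|O_\omega\Psi^{\otimes n}\|^2,\qquad\sum_\omega O_\omega^\dagger O_\omega\le\mathbb 1.$$

For the pairs in the infimum, $\|\Psi-\Psi_*\|\le r$. So $\Psi=\lambda(\Psi_*+\theta)$, with $\theta\perp\Psi_*$, $\|\theta\|\le2r$ and $|\lambda|^2\ge1-r^2$.

Let $|\beta\rangle$ be the orthonormal symmetric states with occupation numbers $\beta\in\mathbb N^{2d-1}$ in a fixed basis of $\Psi_*^\perp$. Then

$$(\Psi_*+\theta)^{\otimes n}-\Psi_*^{\otimes n}=\sum_{0<|\beta|\le n}\sqrt{\frac{n!}{(n-|\beta|)!\,\beta!}}\;\theta^\beta|\beta\rangle.$$

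Uniformly in $\theta$, the image of this vector under $O_\omega$ has norm at most

$$\varepsilon_\omega=\sum_{0<|\beta|\le n}\frac{(2r\sqrt n)^{|\beta|}}{\sqrt{\beta!}}\,\big\|O_\omega|\beta\rangle\big\|.$$

Minkowski's inequality gives $(\sum_\omega\varepsilon_\omega^2)^{1/2}\le Cr\sqrt n$, because $2r\sqrt n\le1$ and $\sum_\beta(\beta!)^{-1/2}$ converges. Finally,

$$\inf_\phi L(\omega|\phi)\ge(1-nr^2)\left[L(\omega|\phi^*)-2\varepsilon_\omega\sqrt{L(\omega|\phi^*)}\right].$$

Summing over $\mathcal G$ and applying the Cauchy–Schwarz inequality proves Eq. (11).

## Appendix B: Sums of partially transposed effects

We prove Eq. (16). Write $A_s=\sum_{k,l}|k\rangle\langle l|\otimes A_{s,kl}$ and $D_s=\operatorname{tr}_MA_s\le K\mathbb 1$.

### 1. Arbitrary $K$

For a $K\times K$ matrix $X$ and a scalar $x$, define

$$\Lambda_s(X\oplus x)=\frac1K\sum_{k,l}X_{kl}A_{s,kl}+x\left(\mathbb 1-\frac{D_s}K\right).$$

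This map is unital and completely positive. Let $\Sigma_s$ be the swap of $M$ with the $s$th copy of $\mathbb C^K$, extended by zero on the scalar summand. Then

$$\sum_sA_s^{\mathsf T_M}=K\Big(\mathrm{id}\otimes\bigotimes_s\Lambda_s\Big)\Big(\sum_s\Sigma_s\Big).$$

On each direct summand, $\sum_s\Sigma_s$ is a Jucys–Murphy element acting on a tensor power of $\mathbb C^K$. Its eigenvalues are contents, that is, column index minus row index, of boxes in Young diagrams [14]. By Schur–Weyl duality these diagrams have at most $K$ rows. So $\sum_s\Sigma_s\ge-(K-1)$, which gives the bound $-K(K-1)$. This covers $K=1$ and $K\ge3$.

### 2. A qubit

For $K=2$, transposition is unitarily equivalent to the reduction map [15]: $A_s^{\mathsf T_M}=\sigma_y(D_s-A_s)\sigma_y$, with $\sigma_y$ acting on $M$. Setting $D=\sum_sD_s$, we must show

$$\sum_sA_s\le\mathbb 1+D.$$

Factor $A_s=U_sU_s^\dagger$, where $U_s=\sum_k|k\rangle\otimes v_{sk}$ maps an auxiliary space $H_s$ to $MB_s$. Then

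$$\sum_kv_{sk}^\dagger v_{sk}\le\mathbb 1,\qquad\sum_kv_{sk}v_{sk}^\dagger=D_s.$$

Let $U(\eta_s)_s=\sum_sU_s\eta_s$, for $\eta_s\in H_s\otimes\bigotimes_{r\ne s}B_r$. Since $UU^\dagger=\sum_sA_s$, our claim is equivalent to $U^\dagger(\mathbb 1+D)^{-1}U\le\mathbb 1$.

For $u\ge0$, expand $\langle U\eta,e^{-uD}U\eta\rangle$ as a double sum over $r$ and $s$. The term $(r,r)$ is at most $\langle\eta_r,e^{-u(D-D_r)}\eta_r\rangle$. For $r\ne s$, operators on different systems commute, so the term $(r,s)$ equals

$$\sum_k\big\langle v_{sk}^\dagger e^{-uD_s}R\,\eta_r,\ v_{rk}^\dagger e^{-uD_r}R\,\eta_s\big\rangle,\qquad R=e^{-u(D-D_r-D_s)/2}.$$

The squared norms of the left vectors add up to

$$\langle\eta_r,D_se^{-2uD_s}R^2\eta_r\rangle\le\langle\eta_r,D_se^{-u(D-D_r)}\eta_r\rangle.$$

The same holds for the right vectors, with $r$ and $s$ exchanged. Bounding each inner product by the mean of the two squared norms, we obtain

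$$\langle U\eta,e^{-uD}U\eta\rangle\le\sum_r\big\langle\eta_r,(\mathbb 1+D-D_r)\,e^{-u(D-D_r)}\eta_r\big\rangle.$$

Multiply by $e^{-u}$ and integrate over $u\ge0$. The left side becomes $\langle U\eta,(\mathbb 1+D)^{-1}U\eta\rangle$ and the right side becomes $\sum_r\|\eta_r\|^2$. This proves the claim.
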